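# The relaxation order of moment-based $\mathcal D$-stability analysis: a tight $\sqrt n$ bound for sign-stable tridiagonal matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Piga and Benavoli introduced a hierarchy of semidefinite programs that bounds the worst-case probability that an uncertain matrix is not $\mathcal D$-stable. We determine, up to constant factors, the order that this hierarchy needs on a classical family. The matrix is $n\times n$ and tridiagonal, with diagonal entries in $[-\beta,-\alpha]$, superdiagonal entries in $[1-\delta,1+\delta]$ and subdiagonal entries in $[-1-\delta,-1+\delta]$, where $0<\alpha<\beta$ and $0<\delta<1$ are fixed. All eigenvalues of all these matrices have real part at most $-\alpha$.

If $\alpha\ge2\delta$, order two certifies Hurwitz stability. If $\alpha<2\delta$, the least certifying order is $\Theta(\sqrt n)$, even when products of the interval constraints are added. In this second regime, suppose also that the means of the entries are the centres of their intervals and that the variances obey any fixed positive bound. Relaxations of order $o(\sqrt n)$ still return an instability bound tending to one, although the true probability is zero.

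## 1 Introduction

### 1.1 Motivations

Consider the linearised food chain
$$\dot x_i=-b_ix_{i-1}-d_ix_i+a_ix_{i+1},\qquad i=1,\dots,n,$$
with uncertain interactions $a_i,b_i\in[1/2,3/2]$ and uncertain damping $d_i\in[1/2,1]$. This system is stable because of the signs of its coefficients alone [3]. Its eigenvalues have real part at most $-1/2$, for every $n$ and all positive $a_i,b_i$.

Now apply the method of Piga and Benavoli [1]. It treats an eigenvalue and its eigenvector as additional unknowns, and relaxes the resulting moment problem through Lasserre's hierarchy [2]. Its attraction is that the constraints have low degree whatever the size of the matrix. Orders two and three suffice in the examples of [1]. One may therefore hope that a small order works for families as simple as this chain.

It does not. The first relaxation that certifies the chain has order proportional to $\sqrt n$, and its moment matrix has $\exp(\Theta(\sqrt n\log n))$ rows. If the damping interval is moved to $[1,2]$, order two suffices for every $n$.

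### 1.2 Contribution

For the family described in the abstract we prove three results.

1. If $\alpha<2\delta$, the relaxation returns the trivial bound $1$ at every order up to $c\sqrt n$. This remains true with products of the interval constraints.
2. The relaxation returns the exact value $0$ from order $C\sqrt n$ on, and from order two on if $\alpha\ge2\delta$. Both the exponent $1/2$ and the threshold $2\delta$ are therefore sharp.
3. If $\alpha<2\delta$, the means are the interval centres, and the variances are bounded by some $\sigma^2\ge C\tau^2/n$, then the relaxation of order $\tau$ returns at least $1-C\tau^2/n$.

The constants depend only on $\alpha,\beta,\delta$ and are not optimised. The lower bounds concern sum-of-squares reasoning in the given variables, not arbitrary semidefinite programs.

### 1.3 Related works

Robust nonsingularity and stability of interval matrices are NP-hard [4,5], but this says nothing about a class that can be decided by inspection. Convergence of the hierarchy is proved in [1] under compactness and duality assumptions, with no bound on the order.

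For a fixed set of constraints, the dependence of the order on the accuracy is now well understood. After the lower bounds of Stengle [6] and of Baldi and Slot [7], sharp rates were obtained in [8,9]. Their constants depend on the constraints and the dimension, so they do not give the dependence on $n$. Lower bounds on the degree of common Lyapunov functions [10,11] concern switched systems, whereas our parameters are constant in time.

Lower bounds that grow with the dimension are known for parity constraints on expanders [12,13] and for rank statements in linear algebra [14]. For Boolean problems of bounded treewidth, a bounded order is exact [15]. Our equations lie along a path, and their coefficients and stability margin do not depend on $n$. We know of no earlier growing lower bound, and no $O(\sqrt n)$ upper bound, for this family.

Several ingredients are borrowed. Exponential diagonal rescaling, and the very accurate approximate eigenvectors that it produces, are familiar from non-normal tridiagonal matrices [16,17]. Polynomial approximation of the inverse of a band matrix goes back at least to [18]. Truncation of analytic certificates in a weighted coefficient norm is used in [9].

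### 1.4 Paper organization

Section 2 fixes the notation and Section 3 states the main theorem. The lower bound is proved in Section 4 and the upper bounds in Section 5. Section 6 treats moment information and Lyapunov functions. One technical proof is given in the appendix. The food chain above serves as a running example.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $e_i$ for a coordinate vector and $\mathbf 1$ for the vector of ones. The indices $1,\dots,n$, with $n\ge2$, are called *sites*. We set $x_0=x_{n+1}=0$ and omit terms containing these entries.

The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,\delta$ and may change from line to line. Constants with a subscript keep their value.

## 3 Problem setting

### 3.1 Uncertainty description

Fix $0<\alpha<\beta$ and $0<\delta<1$. Let $\rho=(a_1,\dots,a_{n-1},b_2,\dots,b_n,d_1,\dots,d_n)$ and
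$$(A(\rho)x)_i=-b_ix_{i-1}-d_ix_i+a_ix_{i+1}.$$
The uncertainty set is the box
$$\Delta=\{\rho:\ a_i,b_i\in[1-\delta,1+\delta],\ d_i\in[\alpha,\beta]\}.$$
Each interval $[\underline\rho_j,\overline\rho_j]$ is described by the two *interval constraints* $\rho_j-\underline\rho_j\ge0$ and $\overline\rho_j-\rho_j\ge0$.

**Property 1.** *For every $\rho\in\Delta$, all eigenvalues of $A(\rho)$ have real part at most $-\alpha$.*

*Proof.* Let $S=\operatorname{diag}(\sigma_i)$, with $\sigma_1=1$ and $\sigma_{i+1}/\sigma_i=(a_i/b_{i+1})^{1/2}$. Then $SAS^{-1}$ is the sum of $-\operatorname{diag}(d_i)$ and a skew-symmetric tridiagonal matrix with entries $\pm(a_ib_{i+1})^{1/2}$. ∎

### 3.2 The relaxed $\mathcal D$-stability problem

Let $\mathcal D$ be the open left half-plane. The real variables of [1] are $\rho$ and the real and imaginary parts of $x\in\mathbb C^n$ and $\lambda\in\mathbb C$.

A linear functional $L$ on real polynomials of degree at most $2\tau$ is *feasible at order $\tau\ge1$* if:

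- $L(1)=1$, and $L(f^2)\ge0$ for $\deg f\le\tau$;
- $L(gf^2)\ge0$ for $\deg f\le\tau-1$, where $g$ is an interval constraint, $\operatorname{Re}\lambda$, or $1-\|x\|^2$;
- $L(ef)=0$ for $\deg f\le2\tau-2$, where $e$ is the real or imaginary part of an entry of $(A(\rho)-\lambda I)x$.

These are the moment and localizing conditions of [1, Section 5]. Let $\bar p^\tau\in[0,1]$ be the supremum of $L(\|x\|^2)$ over feasible $L$. It is an upper bound on the worst-case probability of instability, and robust stability is certified when $\bar p^\tau<1$.

**Problem 1.** *Determine the least $\tau$ for which $\bar p^\tau<1$.*

**Theorem 1.** *There are constants $c,C>0$ such that, for every $n\ge2$:*

1. *If $\alpha<2\delta$, then $\bar p^\tau=1$ for $\tau\le c\sqrt n$. This remains true if one also requires $L(Gf^2)\ge0$ for all products $G$ of interval constraints and all $f$ with $\deg(Gf^2)\le2\tau$.*
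2. *If $\alpha\ge2\delta$, then $\bar p^\tau=0$ for $\tau\ge2$.*
3. *In all cases, $\bar p^\tau=0$ for $\tau\ge C\sqrt n$.*

**Example 1.** The running example has $\alpha=\delta=1/2$ and $\beta=1$, so its least certifying order is $\Theta(\sqrt n)$. There are $5n$ real variables, and the moment matrix has $\binom{5n+\tau}{\tau}$ rows. ∎

## 4 A lower bound on the relaxation order

Throughout this section $\alpha<2\delta$. For use in Section 6 we allow a slightly more general box. Given $\kappa\in[0,1/\alpha]^2$, let $\Delta_\kappa$ be obtained from $\Delta$ by adding $\kappa_1$ to the interval of $d_1$ and $\kappa_2$ to the interval of $d_n$. All constants are uniform in $\kappa$.

### 4.1 Polynomials on the set of null vectors

Attach free variables $w_i=(\xi_i,\zeta_i,x_i)$ to site $i$, omitting $\xi_n$ and $\zeta_1$. Define the quadratic map $\Pi(w)=(\rho,x)$ by
$$a_i=\xi_ix_i,\qquad b_i=\zeta_ix_i,\qquad d_i=\xi_ix_{i+1}-\zeta_ix_{i-1}.$$
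Every point $\Pi(w)$ satisfies $A(\rho)x=0$. Conversely, every solution with all $x_i\ne0$ equals $\Pi(w)$, with $\xi_i=a_i/x_i$ and $\zeta_i=b_i/x_i$.

We need estimates whose constants do not depend on the number of sites.

**Lemma 1.** *Let $\varphi$ be a vector-valued polynomial of degree at most $D$.*

*(a) If $\varphi$ has $m>D$ variables, then*
$$\varphi(\mathbf 1)=\sum_{u\in\{0,1\}^m\setminus\{\mathbf 1\}}c_u\varphi(u),\qquad c_u=(-1)^{m+1-\sum_ku_k},\qquad\sum_{u\ne\mathbf 1}c_u=1.$$

*(b) Let $\omega^0$ be real and $\hat\omega$ complex, with $\|\hat\omega-\omega^0\|_\infty\le R$. For $0<\eta\le R$,*
$$\|\varphi(\hat\omega)\|\le(6R/\eta)^{2D}\max\{\|\varphi(\omega)\|:\ \omega\text{ real},\ \|\omega-\omega^0\|_\infty\le\eta\}.$$

*Proof.* (a) Each monomial misses a variable, so its alternating sum over the cube is zero.

(b) Restrict $\varphi$ to the plane
$$\omega^0+\frac{\eta}{2R}\big(s_1\operatorname{Re}(\hat\omega-\omega^0)+s_2\operatorname{Im}\hat\omega\big).$$
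The square $[-1,1]^2$ maps into the real box, and $\hat\omega$ is attained with $|s_1|=|s_2|=2R/\eta$. Apply Bernstein's growth inequality in each variable. It gives $\|P(s)\|\le(3|s|)^D\max_{[-1,1]}\|P\|$ for $\deg P\le D$ and complex $|s|\ge1$. ∎

Let $R\ge1$. Call a complex solution of $A(\rho)x=0$ *$R$-regular* if all $x_i\ne0$ and all the quantities
$$x_i,\quad a_i,\quad b_i,\quad a_ix_{i+1}/x_i,\quad b_ix_{i-1}/x_i \tag{1}$$
have modulus at most $R$.

**Lemma 2.** *Let $F(\rho,x)$ be a vector-valued polynomial of degree at most $N$. Let $M$ be the maximum of $\|F(\Pi(w))\|$ over complex $w$ with $\|w\|_\infty\le1$. Then $\|F\|\le R^NM$ at every $R$-regular solution.*

*Proof.* On solutions with all $x_i\neq0$, the parameter $d_i$ is the difference of the last two quantities in (1). Hence $F$ is a polynomial of degree at most $N$ in the quantities (1). By continuity we may assume that all $a_i,b_i$ are nonzero.

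For $s\in\mathbb C$, replace each coordinate $v$ of $(a,b,x)$ by $(v/|v|)|v|^s$ and recompute $d$. Every quantity in (1) changes by the same rule. Along this curve, $R^{-Ns}F$ is a finite sum of constant vectors times $e^{-\nu s}$, with $\nu\ge0$. It is therefore bounded and analytic on $\operatorname{Re}s\ge0$.

When $\operatorname{Re}s=0$, the point is $\Pi(w)$ for a vector $w$ with unimodular entries, so the norm is at most $M$. The Phragmén–Lindelöf principle gives the same bound at $s=1$. ∎

### 4.2 Absence of identities of low degree

**Proposition 1.** *There is an integer $K=K(\alpha,\beta,\delta)$ with the following property. Let $N\ge1$ and $n\ge KN^2$. Let $f_j(\rho,x)$ be finitely many real polynomials of degree at most $N$. Let each $G_j$ be a product of at most $N$ interval constraints of $\Delta_\kappa$, possibly the empty product. If*
$$\sum_j(G_jf_j^2)\circ\Pi=0, \tag{2}$$
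*then $f_j\circ\Pi=0$ for every $j$.*

*Proof.* Put $F=(f_j)$ and define $M$ as in Lemma 2. We show that $M=0$.

Let $m=3N+1$ and $\ell=K_1N$, where the integer $K_1$ is chosen last. No constant below depends on $K_1$. A *window* is an interval of $2m+2\ell+2$ sites, and its *core* consists of its $2m$ central sites. We take $K$ large enough that there are $2N+1$ disjoint windows.

*Step 1: choice of a window.* Take a point $w$ attaining $M$, and multiply all variables in the $k$-th window by $u_k$. Then $F\circ\Pi$ has degree at most $2N$ in the $2N+1$ variables $u_k$. By Lemma 1(a), there are a window $J$ and a point $\hat w$ such that
$$\|\hat w\|_\infty\le1,\qquad\hat w_J=0,\qquad\|F(\Pi(\hat w))\|\ge2^{-2N-1}M. \tag{3}$$
Let the core of $J$ be $\{r+1,\dots,r+2m\}$. Split it into the pairs $P_k=\{r+2k-1,r+2k\}$, for $1\le k\le m$.

*Step 2: approximate null vectors.* Fix $d$ with $\alpha<d<\min(\beta,2\delta)$, and put $a^\pm=1\pm d/2$. Take $d_i=d$, except that $d_1=d+\kappa_1$ and $d_n=d+\kappa_2$. Take
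$$(a_i,b_i)=(a^+,a^-)\ \text{ for }i\le r+2m,\qquad(a_i,b_i)=(a^-,a^+)\ \text{ for }i>r+2m.$$

Solve the rows of $A(\rho)y=0$ from the left, starting from $y_1=1$, up to site $r+2m$. We get $y_2=(d+\kappa_1)/a^+$, and then $a^+y_{i+1}=dy_i+a^-y_{i-1}$. Since $d+a^-=a^+$, each new entry is a convex combination of the previous two. Thus all $y_i$ lie between two positive constants.

Similarly, solve the rows from the right, down to site $r+1$, with entries $(-1)^iv_i$ and $v_n=1$. The recursion is $b_iv_{i-1}=d_iv_i+a_iv_{i+1}$. By the same convexity argument, $v_i$ lies between two positive constants for $i\ge r+2m$. For every $i$, the recursion gives $v_{i-1}/v_i\ge d/2$, and then $v_{i-1}/v_i\le C$. In particular, $v_i\le C^N$ on the core.

Let $x^k$ have entries $y_i$ for $i\le r+2k-1$ and $(-1)^iv_i$ for $i\ge r+2k$. It satisfies all rows except the two rows in $P_k$.

Put $h_i=\max\{0,\ell-\operatorname{dist}(i,\text{core})\}$ and apply the diagonal similarity
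$$x_i^k\leftarrow\theta^{h_i}x_i^k,\qquad a_i\leftarrow\theta^{h_i-h_{i+1}}a_i,\qquad b_i\leftarrow\theta^{h_i-h_{i-1}}b_i.$$
Call the new parameter vector $\rho^0$. Since $|h_i-h_{i+1}|\le1$, we can fix constants $\theta\in(0,1)$ and $\eta_0\in(0,1]$ such that every interval constraint is at least $2\eta_0$ at $\rho^0$.

Each $x^k$ still satisfies all rows outside $P_k$. The vectors $x^k$ agree off the core, and their core entries have modulus at most $C^N\theta^\ell$.

*Step 3: exact solutions.* For a parameter vector $\rho$ and $u\in\mathbb R^m$, let $\rho(u)$ be obtained by multiplying all parameters in the rows of $P_k$ by $u_k$, for each $k$.

If $u\in\{0,1\}^m$ and $u_k=0$, then $(\rho^0(u),x^k)$ is an exact solution. Write it as $\Pi(w^0_{\rm out},w_J^{u,k})$, separating the sites outside and inside $J$. The vector $w^0_{\rm out}$ has bounded entries and does not depend on $u$ or $k$. For $\omega=(w_{\rm out},t)$, with $t$ a scalar, define
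$$X(u,k;\omega)=\Pi(w_{\rm out},\,t\,w_J^{u,k}),\qquad\omega^0=(w^0_{\rm out},1).$$

Compare this point with the one at $\omega^0$. At the sites of $J$ other than its two endpoints, the three row parameters are multiplied by $t^2$. At all other sites, the row parameters depend only on a bounded number of variables at distance at least $\ell$ from the core. These variables are bounded and independent of $u,k$.

Consequently, there is a constant $\eta>0$ such that, for real $\omega$ with $\|\omega-\omega^0\|_\infty\le\eta$,
$$X(u,k;\omega)=(\rho^\omega(u),x^{k,\omega}), \tag{4}$$
where $\rho^\omega$ is independent of $u$ and $k$, and $x^{k,\omega}$ is independent of $u$. Moreover, every interval constraint is at least $\eta_0$ at $\rho^\omega$.

The core entries of $x^{k,\omega}$ have modulus at most $\varepsilon=C^N\theta^\ell$. We take $K_1$ large enough that $\varepsilon':=4^{m+1}\varepsilon\le1$.

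After decreasing $\eta$ if necessary, all the points (4) are $R$-regular for a constant $R$. Indeed, adjacent entries of $x^{k,\omega}$ have bounded ratios, except possibly the two entries in $P_k$, and the rows of $P_k$ are zero. Put $M'=R^NM$.

*Step 4: extrapolation to $u=\mathbf 1$.* For $u\in\{0,1\}^m\setminus\{\mathbf 1\}$, let $k(u)$ be the first index with $u_k=0$. Define
$$\psi_\omega(u)=F\big(X(u,k(u);\omega)\big),\qquad\psi_\omega(\mathbf 1)=\sum_{u\ne\mathbf 1}c_u\psi_\omega(u).$$
The vector $\psi_\omega(\mathbf 1)$ is a polynomial in $\omega$ of degree at most $2N$. At $\omega=(\hat w_{\rm out},0)$, all the points $X$ equal $\Pi(\hat w)$, so its value is $F(\Pi(\hat w))$.

By (3) and Lemma 1(b), there is a real $\omega$ with $\|\omega-\omega^0\|_\infty\le\eta$ such that
$$\|\psi_\omega(\mathbf 1)\|\ge C^{-N}M. \tag{5}$$
Fix this $\omega$, and omit it from $X$ and $\psi$.

*Step 5: the choice of $k$ has little effect.* Let $u_k=u_l=0$ with $k<l$. The vectors $x^{k,\omega}$ and $x^{l,\omega}$ differ only on the sites $r+2k,\dots,r+2l-1$. The zero rows in $P_k$ and $P_l$ decouple these sites from the rest of the chain.

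In either vector, multiply the entries at these sites by $s\in\mathbb C$. For $0<|s|\le1/\varepsilon$ the result is an $R$-regular solution, so $\|F\|\le M'$ by Lemma 2. By Schwarz's lemma, the values of $F$ at $s=1$ and $s=0$ differ by at most $2\varepsilon M'$. The two vectors coincide at $s=0$. Hence
$$\|F(X(u,k))-F(X(u,l))\|\le4\varepsilon M'. \tag{6}$$

*Step 6: $\psi$ is close to a polynomial of degree $N$.* Write $\psi(u)=\sum_T\hat\psi_T\prod_{k\in T}u_k$ on $\{0,1\}^m$. The coefficient $\hat\psi_T$ is an alternating sum of $\psi$ over the vertices supported in $T$. It vanishes for $|T|=m$, by the definition of $\psi(\mathbf 1)$.

Let $N<|T|<m$ and choose $k\notin T$. By (6), on the vertices supported in $T$ the function $\psi$ is within $4\varepsilon M'$ of $u\mapsto F(\rho^\omega(u),x^{k,\omega})$. The latter is a polynomial of degree at most $N$, so its alternating sum vanishes. Thus $\|\hat\psi_T\|\le2^m\cdot4\varepsilon M'$.

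It follows that $\Phi(u)=\sum_{|T|\le N}\hat\psi_T\prod_{k\in T}u_k$ satisfies
$$\|\Phi(u)-\psi(u)\|\le\varepsilon'M'\qquad\text{for all }u\in\{0,1\}^m. \tag{7}$$

*Step 7: use of the identity.* The real polynomial
$$H(u)=\sum_jG_j(\rho^\omega(u))\,\Phi_j(u)^2$$
has degree at most $3N<m$.

At a vertex $u\ne\mathbf 1$, identity (2) gives $\sum_jG_j(\rho^\omega(u))\psi_j(u)^2=0$. At such a vertex we also have $|G_j|\le C^N$ and $\|\psi(u)\|\le M'$. By (7) and the Cauchy–Schwarz inequality, $|H(u)|\le3C^N\varepsilon'M'^2$. Lemma 1(a) now yields
$$\eta_0^N\|\Phi(\mathbf 1)\|^2\le H(\mathbf 1)\le2^m\cdot3C^N\varepsilon'M'^2.$$

With (7), this gives $\|\psi(\mathbf 1)\|\le C^N\theta^{\ell/2}M$. Comparing with (5), we obtain $M\le(C\theta^{K_1/2})^NM$. For $K_1$ large enough this forces $M=0$. ∎

The mechanism is as follows. Degree $N$ is too small to involve all of $2N+1$ windows at once. Within one window of length $O(N)$, the uncertainty can make an approximate null vector so small that degree $N$ does not detect the violated equations. The chain therefore needs only $O(N^2)$ sites.

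**Example 2.** In the running example one may take $d=2/3$, $a^+=4/3$, $a^-=2/3$ and $\theta=0.9$. For $\kappa=0$, the left solution is $y_i=\frac23\big(1-(-\frac12)^i\big)$. ∎

### 4.3 Construction of a feasible functional

*Proof of Theorem 1, part 1.* Let $n\ge4K\tau^2$. Let $V$ be the space of real polynomials in $(\rho,x)$ that are homogeneous of degree $\tau$ in $x$ and have degree at most $\tau$ in $\rho$. Fix any norm on the finite-dimensional space $V\circ\Pi$.

Consider the polynomials $(Gf^2)\circ\Pi$, where $f\in V$, the norm of $f\circ\Pi$ is one, and $G$ is a product of at most $2\tau$ interval constraints. They form a compact set. By Proposition 1 with $N=2\tau$, its convex hull does not contain zero. Hence some linear functional $\Lambda$ is strictly positive on this set. Since $\|x\|^{2\tau}$ is a sum of squares of elements of $V$ and is nonzero on $\Pi$, we may normalise $\Lambda(\|x\|^{2\tau}\circ\Pi)=1$.

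Given a polynomial $f$ of degree at most $2\tau$ in the variables of Section 3.2, set $\lambda=0$ and $\operatorname{Im}x=0$. Let $f_{[k]}$ be the part of the result that has degree $k$ in $x$. Define
$$L(f)=\sum_{k\text{ even}}\Lambda\Big(\big(f_{[k]}\|x\|^{2\tau-k}\big)\circ\Pi\Big).$$
Then $L(1)=L(\|x\|^2)=1$. The functional vanishes on multiples of $1-\|x\|^2$, of $\operatorname{Re}\lambda$ and of the eigenvector equations.

It remains to check positivity. For $\deg f\le\tau$, split $f=f_e+f_o$ into its even and odd parts in $x$. Then $L(Gf^2)=L(Gf_e^2)+L(Gf_o^2)$. After homogenisation to degree $2\tau$, one of these squares becomes the square of an element of $V$. The other becomes $\|x\|^2$ times the square of a form of degree $\tau-1$ in $x$, which is a sum of squares of elements of $V$. Thus $L(Gf^2)\ge0$, and $\bar p^\tau=1$. ∎

**Remark 1.** The functional sets $\lambda=0$. The lower bound therefore holds for every instability region containing the origin. This includes the tests for nonsingularity and for the absence of imaginary eigenvalues considered in [1].

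## 5 Matching upper bounds

### 5.1 Strong damping

*Proof of Theorem 1, part 2.* Put $\epsilon_i=a_i-b_{i+1}$. Then
$$\operatorname{Re}(x^*Ax)=-\sum_id_i|x_i|^2+\sum_i\epsilon_i\operatorname{Re}(\bar x_ix_{i+1}).$$
For $t>0$,
$$\delta\big(t|x_i|^2+t^{-1}|x_{i+1}|^2\big)-\epsilon_i\operatorname{Re}(\bar x_ix_{i+1})=\frac{(2\delta-\epsilon_i)|tx_i+x_{i+1}|^2+(2\delta+\epsilon_i)|tx_i-x_{i+1}|^2}{4t}.$$
Each of $2\delta\pm\epsilon_i$ is a sum of two interval constraints.

Take $t=\sin((i+1)\phi)/\sin(i\phi)$ with $\phi=\pi/(n+1)$, and sum over $i$. Every functional that is feasible at order two satisfies
$$0\le L(\operatorname{Re}\lambda\,\|x\|^2)=L(\operatorname{Re}x^*Ax)\le(2\delta\cos\phi-\alpha)L(\|x\|^2).$$
If $\alpha\ge2\delta$, this forces $L(\|x\|^2)=0$. ∎

### 5.2 Arbitrary positive damping

Let $L$ be feasible at order $\tau$, and extend it linearly to complex coefficients. Define
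$$\langle f,g\rangle=L(\|x\|^2f\bar g),\qquad\|f\|_L=\langle f,f\rangle^{1/2}.$$
For vectors of polynomials, sum the inner products over the components.

Put $B=\lambda I-A(\rho)$ and $\Gamma=\beta+4$. For $\deg f\le\tau-4$,
$$\|(a_i-1)f\|_L,\ \|(b_i-1)f\|_L\le\delta\|f\|_L,\qquad\|d_if\|_L\le\beta\|f\|_L,\qquad\|\lambda f\|_L\le\Gamma\|f\|_L, \tag{8}$$
$$\operatorname{Re}\langle(\lambda+d_i)f,f\rangle\ge\alpha\|f\|_L^2,\qquad\|(Bx)_if\|_L=0. \tag{9}$$

The bounds on the parameters follow from the identity
$$2\delta(\delta^2-t^2)=(\delta-t)(\delta+t)^2+(\delta+t)(\delta-t)^2$$
and its analogue for the interval $[\alpha,\beta]$. They also hold without the weight $\|x\|^2$. Hence
$$\|\lambda f\|_L^2=L(\|Ax\|^2|f|^2)\le\Gamma^2\|f\|_L^2.$$
The relations (9) follow directly from feasibility.

Multiplication by $a_i$ or $b_i$ reduces the seminorm by a factor no smaller than $1-\delta$. We can therefore use the rows recursively in either direction. For $0\le i\le n$, every site $j$ and $\deg f\le\tau-5$,
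$$\|x_jf\|_L\le C^{|j-i|}\max\{\|x_if\|_L,\|x_{i+1}f\|_L\}. \tag{10}$$

Fix the constants
$$\delta'=\frac{1+\delta}2,\quad C_0=\Gamma+\beta+\frac2{(1-\delta')^2},\quad\mu=\frac\alpha{C_0^2},\quad\gamma_0=\Big(1-\frac{\alpha^2}{C_0^2}\Big)^{1/2},\quad\gamma=\frac{1+\gamma_0}2<1.$$
A *block* is an interval $J=\{p,\dots,q\}$ with $\ell\le|J|\le2\ell$, where $\ell$ is now a new parameter. Let $B_J$ be the corresponding principal submatrix of $B$, and put
$$E=I-\mu B_J,\qquad Q^{(k)}=\mu\sum_{j<k}E^j.$$
Then $Q^{(k)}B_J=I-E^k$.

**Lemma 3.** *If $i,j\in J$, $k,k'\ge0$ and $\tau\ge\deg f+k+k'+C\ell$, then*
$$\|(E^k)_{ij}f\|_L\le C^\ell\gamma^k\|f\|_L,\qquad\|(E^k)_{ij}(E^{k'})_{ji}f\|_L\le2\gamma^{k+k'}\|f\|_L.$$

The proof is in the appendix. Taking $i=j$ and $k'=0$ gives a bound on diagonal entries without the factor $C^\ell$.

Let $k_0<\ell$ be a positive integer, to be fixed as a constant. To the two ends of a block attach the forms
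$$Y_J=x_p+Q^{(k_0)}_{pp}b_px_{p-1},\qquad Z_J=x_q-Q^{(k_0)}_{qq}a_qx_{q+1}.$$
They have degree at most $k_0+1$. The constants $C_1,C_2$ in the next two lemmas do not depend on $k_0$.

**Lemma 4.** *If $\tau\ge\deg f+C\ell$, then $\|Y_JZ_Jf\|_L\le C_1\gamma^{k_0}\Omega$, where*
$$\Omega=\max\{\|x_ix_jf\|_L:\ i\in\{p-1,p\},\ j\in\{q,q+1\}\}.$$

*Proof.* Let $k\ge\ell$ and $Q=Q^{(k)}$. Multiply the rows $(Bx)_J$ by $Q$. Modulo these rows, whose multiples have seminorm zero by (9),
$$Y':=x_p+Q_{pp}b_px_{p-1}\equiv Q_{pq}a_qx_{q+1}+(E^kx_J)_p,$$
$$Z':=x_q-Q_{qq}a_qx_{q+1}\equiv-Q_{qp}b_px_{p-1}+(E^kx_J)_q.$$

Multiply the right-hand sides together and by $f$. By Lemma 3 and two applications of (10), the terms containing $E^k$ have total seminorm at most $C^\ell\gamma^k\Omega$. This is at most $\gamma^\ell\Omega$ when $k$ is a sufficiently large constant multiple of $\ell$.

The remaining term is $-Q_{pq}Q_{qp}a_qb_px_{p-1}x_{q+1}f$. Since $E$ is tridiagonal, $(E^j)_{pq}=(E^j)_{qp}=0$ for $j<\ell-1$. The second bound of Lemma 3 shows that this term has seminorm at most $C\gamma^{2\ell}\Omega$. Hence $\|Y'Z'f\|_L\le C\gamma^\ell\Omega$.

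By the diagonal case of Lemma 3, multiplication by a diagonal entry of $Q$ or $Q^{(k_0)}$ scales the seminorm by at most $C$. For a diagonal entry of $Q-Q^{(k_0)}$, the factor is at most $C\gamma^{k_0}$. Therefore $\|(Y_JZ_J-Y'Z')f\|_L\le C\gamma^{k_0}\Omega$, which proves the claim. ∎

The next proof uses Putinar's theorem [19]. Suppose that the quadratic module generated by $g_1,\dots,g_s$ contains $R-\|z\|^2$ for some $R$. Then every polynomial that is strictly positive on $\{z:g_j(z)\ge0\text{ for all }j\}$ has the form $\sigma_0+\sum_j\sigma_jg_j$, with sums of squares $\sigma_j$.

**Lemma 5.** *Let $k_0$ exceed a suitable constant. Let $J$ end at site $q$, and let the block $J'$ begin at site $q+1$. Then*
$$\max\{\|x_qf\|_L,\|x_{q+1}f\|_L\}\le C_2\max\{\|Z_Jf\|_L,\|Y_{J'}f\|_L\},$$
*provided that $\tau-\deg f$ exceeds a number depending only on $k_0,\alpha,\beta,\delta$.*

*Proof.* Fix a point with $\rho\in\Delta$, $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le\Gamma$. As in Property 1, $B_J$ is diagonally similar to a matrix $\hat B$ with $\|\hat B\|\le C_0$ and $\operatorname{Re}(v^*\hat Bv)\ge\alpha\|v\|^2$ for all $v$. Diagonal similarity preserves diagonal entries. Thus
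$$\operatorname{Re}(B_J^{-1})_{ii}\ge\alpha/C_0^2,\qquad\big|(B_J^{-1})_{ii}-Q^{(k_0)}_{ii}\big|\le\gamma^{k_0}/\alpha.$$

Write $Y_{J'}=x_{q+1}+gx_q$ and $Z_J=x_q-g'x_{q+1}$. For large $k_0$, both $\operatorname{Re}g$ and $\operatorname{Re}g'$ are at least $2c_1$ at all such points, where $c_1=(1-\delta)\alpha/(4C_0^2)$.

These two polynomials involve only $\lambda$ and $O(k_0)$ parameters near site $q$. Up to renaming variables, they depend neither on the blocks nor on $n$. Apply Putinar's theorem to $\operatorname{Re}g-c_1$ and $\operatorname{Re}g'-c_1$, using as generators the interval constraints of these parameters, $\operatorname{Re}\lambda$ and $\Gamma^2-|\lambda|^2$. The resulting degrees are independent of $n$. Feasibility and (8) give
$$\operatorname{Re}\langle g\varphi,\varphi\rangle\ge c_1\|\varphi\|_L^2,\qquad\operatorname{Re}\langle g'\chi,\chi\rangle\ge c_1\|\chi\|_L^2$$
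for $\varphi=x_qf$ and $\chi=x_{q+1}f$. The cross terms cancel in the following difference, so
$$\operatorname{Re}\langle Y_{J'}f,\varphi\rangle-\operatorname{Re}\langle Z_Jf,\chi\rangle\ge c_1\big(\|\varphi\|_L^2+\|\chi\|_L^2\big).$$
The Cauchy–Schwarz inequality gives the claim with $C_2=\max(1,2/c_1)$. ∎

*Proof of Theorem 1, part 3.* Fix $k_0$ large enough for Lemma 5, and such that $C_1C_2^2\gamma^{k_0}<1$.

Suppose first that $n>k_0^2$. Take $\ell=\lceil\sqrt n\rceil$ and partition the sites into $m\le\sqrt n$ blocks. There are $m+1$ *cuts*, counting the two ends of the chain. At a cut between blocks $J$ and $J'$, the available forms are $Z_J$ and $Y_{J'}$. At the left end the only form is $Y_J=x_1$, and at the right end it is $Z_J=x_n$. Since $x_0=x_{n+1}=0$, the conclusion of Lemma 5 holds trivially at the two ends.

Among all products of one available form from each cut, choose a product $W$ of largest seminorm. It has $m+1$ factors, and there are only $m$ blocks. Hence some block contributes both of its forms, and $W=Y_JZ_Jf$.

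Apply Lemma 4, and then Lemma 5 at the two ends of $J$. By the maximality of $W$,
$$\|W\|_L\le C_1C_2^2\gamma^{k_0}\|W\|_L.$$
All these products therefore have seminorm zero.

By Lemma 5, applied at each cut in turn, the same holds for every product of one adjacent coordinate per cut. By (10), applied to each factor in turn, it holds for every monomial of degree $m+1$ in $x_1,\dots,x_n$. Thus $L(\|x\|^{2m+4})=0$.

The numbers $s_j=L(\|x\|^{2j})$ satisfy $s_j^2\le s_{j-1}s_{j+1}$ by the Cauchy–Schwarz inequality. Descending induction gives $s_1=0$. Every polynomial used has degree $O(m+\ell)=O(\sqrt n)$, so the argument is valid for $\tau\ge C\sqrt n$.

If $n\le k_0^2$, use a single block with $\ell=n$. Then $x\equiv E^kx$. Lemma 3, with $k$ a large constant, gives $\|x_i\|_L=0$ for all $i$. Hence $s_2=0$, and again $s_1=0$. ∎

**Remark 2.** Shrinking the intervals only strengthens the constraints. Part 3 therefore covers every interval matrix whose box lies inside $\Delta$. For $\alpha<2\delta$, the worst-case order over that class is $\Theta(\sqrt n)$.

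## 6 Applications and examples

### 6.1 Probabilistic stability analysis

Let $\rho^{\rm o}$ be the centre of $\Delta$. As in the examples of [1], add the constraints
$$L(\rho_j)=\rho_j^{\rm o},\qquad L\big((\rho_j-\rho_j^{\rm o})^2\big)\le\sigma^2\qquad\text{for all }j.$$
Call the resulting value $\bar p_\sigma^\tau$. The true probability of instability is zero by Property 1, and $\bar p_\sigma^\tau=0$ for $\tau\ge C\sqrt n$ by Theorem 1.

**Theorem 2.** *Let $\alpha<2\delta$. There is a constant $C$ such that*
$$\bar p_\sigma^\tau\ge1-C\tau^2/n\qquad\text{whenever }\ \sigma^2\ge C\tau^2/n.$$

*Proof.* Choose $m=\lfloor n/(4K\tau^2)\rfloor$ disjoint subchains of $4K\tau^2$ sites each. Consider the $k$-th one, say $\{p,\dots,q\}$. Fix all parameters outside its principal submatrix at their nominal values.

Rows $1,\dots,p-1$ are solved by taking $x_1,\dots,x_{p-1}$ to be fixed multiples of $x_p$. The positive recursion $y_{i+1}=d_i^{\rm o}y_i+y_{i-1}$ shows that $x_{p-1}=\kappa_1x_p$, with $0\le\kappa_1\le1/\alpha$. In the same way, the rows after $q$ are solved with $x_{q+1}=-\kappa_2x_q$ and $0\le\kappa_2\le1/\alpha$.

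The remaining equations are those of a chain with box $\Delta_\kappa$. The polynomial $\|x\|^2$ becomes a positive definite quadratic form in $x_p,\dots,x_q$. The construction of Section 4.3, homogenised with this form, gives a functional $L_k$ for the full chain. It is feasible in the sense of Section 3.2 and satisfies $L_k(\|x\|^2)=1$.

Let $\rho_j$ be a parameter of this subchain, and let $r_j$ be the half-width of its interval. Since $L_k$ respects products of interval constraints,
$$|L_k(\rho_j)-\rho_j^{\rm o}|\le r_j,\qquad L_k\big((\rho_j-\rho_j^{\rm o})^2\big)\le r_j^2.$$

Define $\rho'\in\Delta$ by $\rho_j'=2\rho_j^{\rm o}-L_k(\rho_j)$ on the $k$-th subchain, and by $\rho_j'=\rho_j^{\rm o}$ elsewhere. Let $L_0$ be evaluation at $\rho=\rho'$, $x=0$, $\lambda=0$.

The average of $L_0,\dots,L_m$ has means $\rho_j^{\rm o}$, variances at most $2r_j^2/(m+1)$, and objective value $1-1/(m+1)$. Since $m+1\ge n/(4K\tau^2)$, the theorem follows. ∎

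**Example 3.** In the running example, suppose that the means are nominal and all standard deviations are at most $10^{-6}$. For any sequence of orders $\tau=o(\sqrt n)$, the certified probability of stability still tends to zero as $n\to\infty$. ∎

### 6.2 Polynomial Lyapunov functions

**Corollary 1.** *Let $\alpha<2\delta$ and $N\ge1$. Suppose that a real polynomial $V(\rho,x)$ satisfies*
$$-\nabla_xV\cdot A(\rho)x=\|x\|^{2k}+\sum_jG_jf_j^2,$$
*where the $G_j$ are products of interval constraints, and $k$, $\deg G_j$ and $\deg f_j$ are at most $N$. Then $N>\sqrt{n/K}$.*

*Proof.* The left side vanishes on the range of $\Pi$. The right side has the form (2) and contains the square of $x_1^k$, which does not vanish there. Proposition 1 excludes $n\ge KN^2$. ∎

### 6.3 Dependence on the realisation

Replace the entries $a_i$ and $-b_{i+1}$ by $\nu_i$ and $-\nu_i$, with a single parameter $\nu_i\in[1-\delta,1+\delta]$. By the proof of Property 1, this family has exactly the same set of spectra as the original one.

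It satisfies $\operatorname{Re}(x^*Ax)=-\sum_id_i|x_i|^2$, so order two certifies it for every $\alpha>0$. When $\alpha<2\delta$, two affine families with the same spectra therefore need orders at most $2$ and $\Theta(\sqrt n)$ respectively.

## 7 Conclusions

For the sign-stable chain, the order needed by the hierarchy of [1] jumps from at most two to $\Theta(\sqrt n)$ when the damping bound $\alpha$ falls below $2\delta$. No guarantee of order $o(\sqrt n)$ can therefore follow from tridiagonal structure, bounded data, a fixed spectral margin and a fixed small variance, even taken together.

The obstruction comes from non-normality, and a parameter-dependent similarity removes it. We do not know whether order $O(\sqrt n)$ suffices for all sign-stable interval matrices with bounded data and a fixed margin.

## Appendix: Proof of Lemma 3

For a power series $\varphi$ in the variables $a_i-1$ and $b_i-1$, let $|\varphi|_r$ be the sum of the absolute values of its coefficients, with weight $r^k$ in total degree $k$. This norm is submultiplicative. By (8), every polynomial $\varphi$ in these variables satisfies
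$$\|\varphi f\|_L\le|\varphi|_\delta\|f\|_L.$$
Truncating a series at total degree $D$ causes an error of $|\cdot|_\delta$-norm at most $(\delta/\delta')^D|\varphi|_{\delta'}$.

Consider the series
$$\sigma_i=\prod_{j=p}^{i-1}(a_j/b_{j+1})^{1/2},\qquad\nu_i=(a_ib_{i+1})^{1/2}.$$
The coefficients of $(1+t)^{\pm1/2}$ have modulus at most one. Hence $|\nu_i|_{\delta'}\le(1-\delta')^{-2}$ and $|\sigma_i^{\pm1}|_{\delta'}\le C^\ell$.

Let $s_i$, $s_i'$ and $\tilde\nu_i$ be the truncations of $\sigma_i$, $\sigma_i^{-1}$ and $\nu_i$ at degree $D$. The exact series satisfy $\sigma_ia_i=\nu_i\sigma_{i+1}$ and $\sigma_{i+1}b_{i+1}=\nu_i\sigma_i$. Therefore the three polynomials
$$s_is_i'-1,\qquad s_ia_i-\tilde\nu_is_{i+1},\qquad s_{i+1}b_{i+1}-\tilde\nu_is_i$$
have $|\cdot|_\delta$-norm at most $\varepsilon=C^\ell(\delta/\delta')^D$. We take $D$ to be a large constant multiple of $\ell$, so that in particular $\varepsilon\le1/3$. Then
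$$C^{-\ell}\|f\|_L\le\|s_if\|_L\le C^\ell\|f\|_L, \tag{11}$$
with $C$ independent of $D$.

Let $S=\operatorname{diag}(s_i)$. Let $\tilde B$ be tridiagonal, with diagonal $\lambda+d_i$, superdiagonal $-\tilde\nu_i$ and subdiagonal $\tilde\nu_i$. Its off-diagonal part is real and skew-symmetric. For a vector $v$ of polynomials, (8) and (9) therefore give
$$\operatorname{Re}\langle\tilde Bv,v\rangle\ge\alpha\|v\|_L^2,\qquad\|\tilde Bv\|_L\le C_0\|v\|_L.$$
Expanding the square yields $\|(I-\mu\tilde B)v\|_L\le\gamma_0\|v\|_L$.

The matrix $SB_J-\tilde BS$ has only two nonzero diagonals, and their entries have $|\cdot|_\delta$-norm at most $\varepsilon$. By (11), once $D/\ell$ is a sufficiently large constant,
$$\|SEv\|_L\le\gamma_0\|Sv\|_L+2\mu\varepsilon\|v\|_L\le\gamma\|Sv\|_L.$$

Iterate this inequality, starting from $v=fe_j$. Each iteration raises the degree by one, and we obtain
$$\|s_i(E^k)_{ij}f\|_L\le\gamma^k\|s_jf\|_L.$$
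Together with (11), this proves the first bound.

Using the last inequality twice gives
$$\|s_i(E^k)_{ij}(E^{k'})_{ji}f\|_L\le\gamma^{k+k'}\|s_if\|_L.$$
Replace $f$ by $s_i'f$. Since $|s_is_i'-1|_\delta\le1/3$, the second bound follows with the factor $(4/3)/(2/3)=2$. All degrees are at most $\deg f+k+k'+C\ell$. ∎

## References

[1] D. Piga and A. Benavoli, "A unified framework for deterministic and probabilistic $\mathcal D$-stability analysis of uncertain polynomial matrices," arXiv:1604.02031.

[2] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, 2001.

[3] J. Quirk and R. Ruppert, "Qualitative economics and the stability of equilibrium," *Rev. Econ. Stud.*, vol. 32, 1965.

[4] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, vol. 6, 1993.

[5] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis," *Math. Control Signals Systems*, vol. 6, 1993.

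[6] G. Stengle, "Complexity estimates for the Schmüdgen Positivstellensatz," *J. Complexity*, vol. 12, 1996.

[7] L. Baldi and L. Slot, "Degree bounds for Putinar's Positivstellensatz on the hypercube," *SIAM J. Appl. Algebra Geom.*, vol. 8, 2024.

[8] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638.

[9] Y. Zhao and T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976.

[10] P. Mason, U. Boscain and Y. Chitour, "Common polynomial Lyapunov functions for linear switched systems," arXiv:math/0403209.

[11] A. A. Ahmadi and R. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761.

[12] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

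[13] G. Schoenebeck, "Linear level Lasserre lower bounds for certain $k$-CSPs," *Proc. FOCS*, 2008.

[14] D. Kunisky and X. Yu, "The sum-of-squares complexity of linear-algebraic principles," arXiv:2611.05250.

[15] M. J. Wainwright and M. I. Jordan, "Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations," technical report, University of California, Berkeley, 2004.

[16] N. Hatano and D. R. Nelson, "Localization transitions in non-Hermitian quantum mechanics," *Phys. Rev. Lett.*, vol. 77, 1996.

[17] L. N. Trefethen and S. J. Chapman, "Wave packet pseudomodes of twisted Toeplitz matrices," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[18] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[19] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.
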